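# The Price of Forgetting in Differentially Private Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private stochastic bandit algorithms that must forget old rewards. Lazy-DP-TS of Hu and Hegde [2022] eventually drops every observation. We show that it does not forget them: one early reward can bias the pulled arms forever. We then determine what forgetting costs. Let $\epsilon(s,t)$ be the privacy budget that the arms pulled from round $t$ onwards may spend on the reward of round $s$. For a broad family of budgets that fade with $t$, we prove a regret lower bound and give an anytime algorithm, DP-Fade, that matches it, including the leading constant. Let $C_\epsilon\ln T$ be the known lower bound under $\epsilon$-differential privacy, and let $\alpha>1$. If round $s$ must be forgotten after round $s^\alpha$, the optimal regret is asymptotic to $\frac{\alpha}{\alpha-1}C_\epsilon\ln T$. If it must be forgotten after round $\alpha s$, the optimal regret is asymptotic to $\frac{C_\epsilon}{2\ln\alpha}\ln^2T$. The same formula covers gradual forgetting and the non-private case $\epsilon=\infty$.

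## 1 INTRODUCTION

In a stochastic multi-armed bandit problem, a learning algorithm pulls one of $K$ arms in each round and observes a random reward from that arm. Its regret is the expected reward lost relative to always pulling the best arm. Rewards often describe people, such as a user's response to an advertisement. Differential privacy [Dwork and Roth, 2014] limits what the pulled arms reveal about any one reward.

This limit does not improve with time. A user may reasonably ask for more: the decisions that a system makes years after her visit should reveal less about her, and eventually nothing.

Several private bandit algorithms seem to offer this already, because they discard old data. Lazy-DP-TS [Hu and Hegde, 2022] builds the posterior of each arm from its latest batch of observations and drops all earlier batches. Hu and Hegde introduce this step to reduce noise, and they remark that it prevents their algorithm from being asymptotically optimal. This raises two questions. *Does Lazy-DP-TS forget the observations that it drops? How much regret must any algorithm pay in order to forget?*

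The answer to the first question is no. A dropped reward survives in the pull counts, and the clipped optimistic posterior can turn these counts into a Pólya urn.

This example shows the difficulty in the second question. An efficient algorithm uses old rewards to decide how much to explore, so its recent data carries the imprint of its old data. Our algorithm, DP-Fade, breaks this chain. It decides how much to explore from a small, fresh pilot sample. It uses old data only to verify the pilot's choice of arm, and it adds noise to that data as it ages.

**Contribution.** (1) For every $\epsilon$, the influence of a dropped observation on Lazy-DP-TS can last forever (Theorem 1). (2) We prove a regret lower bound for all consistent algorithms with a fading privacy budget (Theorem 2). (3) DP-Fade respects the budget (Theorem 3) and matches the lower bound up to a factor $1+o(1)$ (Theorem 4). (4) As a consequence, forgetting round $s$ after round $s^{\ln s}$ is asymptotically free, forgetting it after round $s^\alpha$ costs exactly a factor $\alpha/(\alpha-1)$, and forgetting it after round $s^{1+o(1)}$ rules out logarithmic regret (Section 4).

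## 2 PROBLEM DEFINITION AND BACKGROUND

### 2.1 STOCHASTIC MULTI-ARMED BANDITS

There are $K\ge2$ arms. The reward vector of round $t$ is $X_t=(X_1(t),\dots,X_K(t))$, where all $X_j(t)$ are independent Bernoulli variables with means $\mu_j\in(0,1)$. The algorithm pulls an arm $J_t$ and observes only $X_{J_t}(t)$. It does not know the time horizon.

We assume that the best arm is unique, and call it arm 1 in the analysis. Let $\Delta_j:=\mu_1-\mu_j$, and let $N_j(t)$ be the number of pulls of arm $j$ in the first $t$ rounds. The regret is
$$\mathcal R(T)=\sum_{j\ne1}\Delta_j\,\mathbb E[N_j(T)].$$
An algorithm is *consistent* if $\mathcal R(T)=o(T^\gamma)$ for every $\gamma>0$ on every such instance.

### 2.2 DIFFERENTIAL PRIVACY WITH FADING BUDGETS

A *budget* assigns a number $\epsilon(s,t)\in[0,\infty]$ to each pair of rounds $s<t$.

**Definition 1.** *An algorithm is $\epsilon(\cdot,\cdot)$-private if, for all $s<t$ with $\epsilon(s,t)<\infty$, all reward sequences $\boldsymbol X,\boldsymbol X'$ that differ only in round $s$, and all measurable sets $\mathcal D$,*
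$$\mathbb P\{(J_{1:s},J_{t:\infty})\in\mathcal D\mid\boldsymbol X\}\le e^{\epsilon(s,t)}\,\mathbb P\{(J_{1:s},J_{t:\infty})\in\mathcal D\mid\boldsymbol X'\}.$$

**Remark.** A constant budget gives ordinary $\epsilon$-differential privacy, as one sees by taking $t=s+1$. If $\epsilon(s,t)=0$, round $s$ is completely forgotten by round $t$. The prefix $J_{1:s}$ does not depend on $X_s$. We include it so that the guarantee holds against an observer who knows which arm the user was given.

We measure the age of a reward on a clock $h$ with a parameter $p\ge0$. For $p=0$, let $h(t):=\ln\ln t$ and $\kappa:=1$. For $p>0$, let $h(t):=(\ln t)^p/p$ and $\kappa:=0$. We consider the budgets
$$\epsilon(s,t)=\psi\big(h(t)-h(s)\big),\tag{1}$$
where $\psi:[0,\infty)\to[0,\infty]$ is any non-increasing function with
$$0<\int_0^\infty e^{-\kappa a}\min\{\psi(a),1\}\,da<\infty .$$
We set $\psi(\infty):=\inf\psi$ to cover $s=1$ when $p=0$. The case $p=0$ gives budgets that depend on $\ln s/\ln t$, and the case $p=1$ gives budgets that depend on $s/t$.

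For $x,y\in(0,1)$ and $\eta\in[0,\infty]$, define
$$d_\eta(x,y):=\sup_{\lambda\in\mathbb R:\,|\lambda|\le\eta}\big\{\lambda x-\ln(1-y+ye^\lambda)\big\}.\tag{2}$$
This is the dual form of the divergence $\inf_z\{\eta|z-x|+\mathrm{kl}(z,y)\}$ of Azize et al. [2025], where $\mathrm{kl}$ is the Bernoulli relative entropy. In particular, $d_0=0$ and $d_\infty=\mathrm{kl}$. Our bounds are stated in terms of
$$I(x,y):=\int_0^\infty e^{-\kappa a}\,d_{\psi(a)}(x,y)\,da,\qquad \Lambda(T):=\int_1^T\ln t\;dh(t)=\frac{(\ln T)^{1+p}}{1+p}.$$
By Fact 1 in Appendix A, $0<I(x,y)<\infty$ whenever $x\neq y$.

### 2.3 RELATED WORK

Mishra and Thakurta [2015] gave the first private versions of UCB and Thompson Sampling. Shariff and Sheffet [2018] proved a regret lower bound. Its order was attained by Sajed and Sheffet [2019], Hu et al. [2021], Hu and Hegde [2022], and Azize and Basu [2022], all of whom drop observations.

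The sharpest bounds that we know are due to Azize et al. [2025]. They prove the lower bound $(C_\epsilon-o(1))\ln T$, where
$$C_\epsilon:=\sum_{j\ne1}\frac{\Delta_j}{d_\epsilon(\mu_j,\mu_1)},$$
and they attain it within any fixed factor larger than one by *keeping* all past rewards in their estimates. The case $\epsilon=\infty$ is the bound of Lai and Robbins [1985]. These works treat dropping observations as a design choice, and do not ask whether an observation stops influencing the output.

Immorlica et al. [2024] show, for estimation problems, that limits on data retention need not remove the influence of deleted data. Theorem 1 is an instance of this phenomenon in an existing bandit algorithm. Baudry et al. [2021] attain the Lai–Robbins bound while storing few rewards, which restricts storage but not influence.

Definition 1 is closest to the online unlearning of Y. Hu et al. [2025], who constrain the outputs that follow a deletion request in online convex optimization. Unlearning on request has also been studied for offline bandits [Ye et al., 2026] and reinforcement learning [Nguyen-Tang and Arora, 2026]. In our setting every reward expires. Older data also receives stronger protection in privacy amplification by iteration [Feldman et al., 2018]. Privacy with expiration [Bolot et al., 2013, Andersson et al., 2024] goes the opposite way and protects older data less. We know of no earlier regret bounds for bandits with fading budgets.

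We borrow several ideas. The method for ageing Laplace noise is that of Koufogiannis et al. [2015]. Lemma 5 extends a divergence inequality of Jourdan and Azize [2025] to fading budgets, with a different proof. The pattern of estimating an allocation, checking it, and falling back on a safe algorithm appears in, e.g., Lattimore and Szepesvári [2017]. The potential function in Theorem 1 is a standard tool for reinforced processes [Pemantle, 2007].

## 3 ALGORITHMS AND ANALYSIS

We first examine Lazy-DP-TS, then give the lower bound, and finally present DP-Fade.

One calculation explains both bounds. To avoid a sub-optimal arm $j$ around round $t$, an algorithm needs $\ln t$ units of evidence against it. A pull made in round $s$ supplies only $d_{\epsilon(s,t)}(\mu_j,\mu_1)$ units at that time. Evidence therefore decays and must be replaced. The replacement rate that keeps the total at $\ln t$ is $\ln t/I(\mu_j,\mu_1)$ pulls per unit of the clock $h$.

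**Notation.** $\mathrm{Lap}(b)$ is the centered Laplace distribution with scale $b$, and $\mathrm{Lap}(0)=0$. We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. Asymptotic notation may hide dependence on the instance and the budget.

### 3.1 LAZY-DP-TS

#### 3.1.1 Algorithm

We recall Algorithm 2 of Hu and Hegde [2022]. The observations of each arm are split into consecutive batches of sizes $1,2,4,\dots$. When arm $j$ completes a batch, $O_j$ becomes the size of that batch and $\widetilde\mu_j$ becomes $(\text{batch sum}+\mathrm{Lap}(1/\epsilon))/O_j$. Earlier batches are dropped.

After pulling each arm once, in round $t$ the algorithm clips $\widetilde\mu_j+3\log(t)/(\epsilon O_j)$ to $[0,1]$ to obtain $\overline\mu_j$. It draws
$$\theta_j\sim\mathrm{Beta}\big(\overline\mu_jO_j+1,\ (1-\overline\mu_j)O_j+1\big)$$
for each arm and pulls the arm with the largest draw. By Theorems 3 and 4 of that paper, Lazy-DP-TS is $\epsilon$-differentially private and has regret at most a constant times $\sum_{j\ne1}\log(T)/\min\{\epsilon,\Delta_j\}$, where the constant does not depend on $\epsilon$.

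#### 3.1.2 Analysis

**Theorem 1.** *Let $K=2$ and $0<\epsilon<\infty$, and let $A$ be the event $\{\limsup_tN_2(t)/t<1/2\}$. There are reward sequences $\boldsymbol X,\boldsymbol X'$ that differ in a single round $s$ such that Lazy-DP-TS almost surely drops every observation on both, and yet $\mathbb P\{A\mid\boldsymbol X\}>\mathbb P\{A\mid\boldsymbol X'\}$.*

**Remark.** For every $t$, the event $A$ is determined by $J_{t:\infty}$. Hence Lazy-DP-TS is not $\epsilon(\cdot,\cdot)$-private for any budget with $\lim_{t\to\infty}\epsilon(s,t)=0$ for all $s$, however slow the convergence.

*Proof sketch of Theorem 1.* When all rewards equal 1, the shift and the clipping typically give $\overline\mu_j=1$. Arm $j$ is then pulled with probability proportional to $O_j+1$. This urn preserves an initial imbalance between the arms up to a constant factor. We create opposite imbalances with two finite prefixes and pass from one to the other a round at a time. Appendix B contains the full proof. □

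### 3.2 LOWER BOUND

**Theorem 2.** *If a consistent algorithm is $\epsilon(\cdot,\cdot)$-private for the budget (1), then on every instance and for every $j\ne1$,*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_j(T)]}{\Lambda(T)}\ge\frac1{I(\mu_j,\mu_1)}.$$

**Remark.** (a) The case $p=0$, $\psi\equiv\epsilon$ is the lower bound of Azize et al. [2025]. (b) The theorem places no restriction on what the algorithm stores. (c) It still holds if Definition 1 fails for finitely many rounds $s$.

*Proof sketch of Theorem 2.* Raise the mean of arm $j$ to $y>\mu_1$. Lemma 5 bounds the resulting divergence between the laws of $J_t$ by $\sum_{s<t}\mathbb P\{J_s=j\}\,d_{\epsilon(s,t)}(\mu_j,y)$. Consistency forces this divergence to be at least $(1-o(1))\ln t$ for some $t$ in each short interval of the clock. This gives a renewal inequality for the expected number of pulls, which we solve. Appendix C contains the full proof. □

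### 3.3 DP-FADE

#### 3.3.1 Algorithm

DP-Fade runs in stages. Stage $k\ge1$ consists of the rounds in $(t_{k-1},t_k]$, where the real numbers $t_k$ are defined by
$$L_k:=\ln t_k,\qquad\delta_k:=\frac1{\ln L_{k-1}},\qquad h(t_k)=h(t_{k-1})+\delta_k.$$
Then $t_k\to\infty$, and $\delta_k$ decreases to 0. We take $t_0$ so large that, for all $k$, we have $\delta_k\le1/7$ and $\psi(\delta_k)\ge\delta_k$, and stage $k$ has at least $3K\lceil L_k^2\rceil$ rounds. This is possible by Fact 4 and because $\psi$ is positive near 0. The choice depends only on $K$, $p$ and $\psi$.

Each stage $b$ leaves a *record*, consisting of a batch size $n_{j,b}$ and a noisy reward sum $S_{j,b}$ for every arm. For $k\ge b$, its age and budget in stage $k$ are
$$a_{b,k}:=h(t_k)-h(t_{b-1})=\delta_b+\dots+\delta_k,\qquad\epsilon_{b,k}:=\psi(a_{b,k}).$$
The set of *live* records is
$$B_k:=\{b\le k:\ a_{b,k}\le1/\delta_b\ \text{ and }\ \epsilon_{b,k}\ge\delta_b\}.$$
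This set is deterministic and contains $k$. A record that leaves it never returns.

To make up for the evidence lost by erasing records, we explore slightly more than the lower bound prescribes. Define
$$\zeta(\eta):=\int_0^\infty e^{-\kappa a}\min\{\psi(a),1\}\,\mathbf 1\{a>1/\eta\text{ or }\psi(a)<\eta\}\,da,\qquad\rho_k:=\sqrt{\delta_k+\zeta(4\delta_k)}.$$
By dominated convergence, $\rho_k$ decreases to 0.

---
**Algorithm 1** DP-Fade

Up to round $t_0$, pull the arms in turn and ignore the rewards. Then, in each stage $k=1,2,\dots$:

1. **Ageing.** Erase the records not in $B_k$. To each remaining $S_{j,b}$ with $\epsilon_{b,k}<\infty$, add an independent variable that is $0$ with probability $(\epsilon_{b,k}/\epsilon_{b,k-1})^2$ and is drawn from $\mathrm{Lap}(1/\epsilon_{b,k})$ otherwise.

2. **Pilot.** Pull each arm $\lceil\sqrt{L_k}\rceil$ times in a fixed order. For each arm $j$, add $\mathrm{Lap}(1/\delta_k)$ to the sum of these rewards, divide by their number, and clip to $[3\delta_k,1-3\delta_k]$. Call the result $q_{j,k}$. Let $i_k\in\arg\max_jq_{j,k}$.

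3. **Batches.** With the convention $1/0=\infty$, pull each arm $j$ in turn
$$n_{j,k}:=\Big\lceil\min\Big\{L_k^2,\ \frac{(1+\rho_k)\,\delta_kL_k}{I(q_{j,k},q_{i_k,k})}\Big\}\Big\rceil$$
more times. Let $S_{j,k}$ be the sum of these rewards plus $\mathrm{Lap}(1/\epsilon_{k,k})$.

4. **Test.** Set $y:=q_{i_k,k}-2\delta_k$, $\ x_{i_k}:=y+\delta_k$, and $x_j:=q_{j,k}+\delta_k$ for $j\neq i_k$. The test passes if all of the following hold:
   - (T1) $x_j<y$ for every $j\ne i_k$;
   - (T2) for every $b\in B_k$, we have $S_{i_k,b}\ge n_{i_k,b}\,x_{i_k}$, and $S_{j,b}\le n_{j,b}\,x_j$ for every $j\ne i_k$;
   - (T3) $\sum_{b\in B_k}n_{j,b}\,d_{\epsilon_{b,k}}(x_j,y)\ge L_k$ for every arm $j$.

5. **Play.** If the test passes, pull $i_k$ for the rest of the stage. Otherwise, run a fresh copy of Lazy-DP-TS with parameter $\delta_k$ for the rest of the stage. At the end of the stage, keep only the records.
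---

**Remark.** (a) By Fact 2, the total noise in a live sum $S_{j,b}$ during stage $k$ has exactly the distribution $\mathrm{Lap}(1/\epsilon_{b,k})$. (b) Steps 2 and 3 never read an older record, and nothing from Steps 4 and 5 is stored. No record therefore depends on another.

#### 3.3.2 Analysis

**Theorem 3.** *Algorithm 1 is $\epsilon(\cdot,\cdot)$-private for the budget (1). This remains true if the budget is lowered to $0$ whenever $t>s^{\ln s}$.*

*Proof.* Let $\boldsymbol X,\boldsymbol X'$ differ only in round $s$. Rewards up to round $t_0$ are ignored, so let $s$ lie in stage $b$ and let $t$ lie in stage $k\ge b$. Draw all random coins in advance. Given the coins, $J_{1:s}$ does not depend on $X_s$. By the remark above, $X_s$ can affect later stages only through record $b$.

If $b\notin B_k$, this record is erased before any arm of stage $k$ is pulled. Hence $(J_{1:s},J_{t:\infty})$ is the same on both sequences. This covers all $t>s^{\ln s}$, because $b\in B_k$ implies $\ln t\le L_k\le L_{b-1}^2\le(\ln s)^2$ by Lemma 6(a).

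If $b\in B_k$, then $\delta_b\le\epsilon_{b,k}\le\epsilon(s,t)$. The step to which round $s$ belongs is decided before $X_s$ is observed, and we condition on the coins that decide it. There are three cases.

- *Round $s$ is in Step 2.* It enters one sum of sensitivity 1, which is then masked by $\mathrm{Lap}(1/\delta_b)$. Everything else is post-processing. The privacy loss is at most $\delta_b$ [Dwork and Roth, 2014, Theorem 3.6 and Proposition 2.1].
- *Round $s$ is in Step 3,* in the batch of arm $j$. Fix all coins except those that generate the noise present in $S_{j,b}$ during stage $k$. Then $J_{1:s}$ is fixed, and $J_{t:\infty}$ is the same function of the stage-$k$ value of $S_{j,b}$ on both sequences. That value is a sum of sensitivity 1 plus $\mathrm{Lap}(1/\epsilon_{b,k})$, so the loss is at most $\epsilon_{b,k}$.
- *Round $s$ is in Step 5.* Either $X_s$ is ignored, or it affects only the arms pulled by one copy of Lazy-DP-TS. The loss is at most $\delta_b$. □

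**Theorem 4.** *On every instance, the regret of Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\Lambda(T)}=\sum_{j\ne1}\frac{\Delta_j}{I(\mu_j,\mu_1)}.$$

**Remark.** (a) By Theorem 2, DP-Fade is asymptotically optimal for every budget (1). (b) The guarantee is asymptotic. The starting round $t_0$ is very large and $\rho_k$ decays slowly, so the algorithm identifies the optimal constant but is not tuned for practical use.

*Proof sketch of Theorem 4.* Given the pilots, all batch sizes are fixed and the live records are independent. A Chernoff bound then shows that the test accepts a sub-optimal arm with probability at most $1/t_k$ (Lemma 7). When the pilots are accurate, the left side of (T3) for a sub-optimal arm is about $(1+\rho_k)L_k/I$ times a Riemann sum for $I$. The test therefore almost always passes (Lemma 8), and the regret is dominated by Step 3. Appendix D contains the full proof. □

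## 4 EXAMPLES

Theorems 2 to 4 give the following optimal regrets, each up to a factor $1+o(1)$. Here $d_\eta$ stands for $d_\eta(\mu_j,\mu_1)$. In the first three rows, $\epsilon\in(0,\infty]$. In the fourth, $\varphi$ is non-decreasing, right-continuous at 0, and not identically zero on $(0,1)$.

| Budget $\epsilon(s,t)$ | $p$ | $\psi(a)$ | Optimal regret |
|---|---|---|---|
| $\epsilon\,\mathbf 1\{t\le s^{\ln s}\}$ | 0 | $\epsilon$ | $C_\epsilon\ln T$ |
| $\epsilon\,\mathbf 1\{t\le s^\alpha\}$, $\alpha>1$ | 0 | $\epsilon\,\mathbf 1\{a\le\ln\alpha\}$ | $\frac{\alpha}{\alpha-1}C_\epsilon\ln T$ |
| $\epsilon\,\mathbf 1\{t\le\alpha s\}$, $\alpha>1$ | 1 | $\epsilon\,\mathbf 1\{a\le\ln\alpha\}$ | $\frac{1}{2\ln\alpha}C_\epsilon\ln^2T$ |
| $\varphi(\ln s/\ln t)$ | 0 | $\varphi(e^{-a})$ | $\sum_{j\ne1}\frac{\Delta_j\ln T}{\int_0^1d_{\varphi(x)}\,dx}$ |
| $\epsilon\,(s/t)^\alpha$, $\alpha>0$, $\epsilon<\infty$ | 1 | $\epsilon e^{-\alpha a}$ | $\sum_{j\ne1}\frac{\alpha\Delta_j\ln^2T}{2\int_0^\epsilon\eta^{-1}d_\eta\,d\eta}$ |

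**Slow forgetting is free.** The first row uses the second statement of Theorem 3. An algorithm can erase all influence of every reward and still attain the exact constant $C_\epsilon$.

**Logarithmic regret needs polynomial retention.** Suppose that a consistent algorithm forgets round $s$ after round $s^{1+o(1)}$. For every $\alpha>1$, it meets the budget of the second row with $\epsilon=\infty$ for all but finitely many $s$. Letting $\alpha\downarrow1$ gives $\mathcal R(T)/\ln T\to\infty$ on every instance.

**The usual restarts are sub-optimal.** The deadline $s^\alpha$ can also be met by restarting an asymptotically optimal algorithm at times $T_{k+1}=T_k^\alpha$, as in the doubling trick [Besson and Kaufmann, 2018]. By round $T=2T_k$, this has cost $(\frac\alpha{\alpha-1}+1+o(1))C_\epsilon\ln T$.

**A weaker definition does not help.** The lower bounds in the second and third rows hold even if we require only ordinary $\epsilon$-differential privacy and that the law of the single arm $J_t$ be unaffected by expired rewards. This is shown at the end of Appendix C.

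## 5 CONCLUSION

Dropping an observation does not remove its influence, but that influence can be removed at a price that we have determined exactly for the budgets (1). Two questions remain open. The first is whether a simple Thompson Sampling rule can attain these constants with good finite-time behaviour. The second is to find the optimal regret for budgets such as $\epsilon(s,t)=(t-s)^{-\alpha}$, which fade faster than those considered here.

## APPENDIX

Appendix A collects four facts. Appendices B, C and D prove Theorems 1, 2 and 4, respectively.

## A USEFUL FACTS AND INEQUALITIES

**Fact 1.** *Let $x,y\in(0,1)$.*

*(a) The divergence $d_\eta(x,y)$ is non-decreasing in $\eta$, is positive if $\eta>0$ and $x\ne y$, and satisfies*
$$\min\{\eta,1\}\,d_1(x,y)\le d_\eta(x,y)\le\min\{\eta,\mathrm{kl}(x,y)\}.$$

*(b) If $x\ne y$, there is a constant $C$ such that, whenever $|x'-x|,|y'-y|\le r\le1/C$,*
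$$|d_\eta(x',y')-d_\eta(x,y)|\le Cr\,d_\eta(x,y)\quad\text{for all }\eta\in[0,\infty].$$
*The same inequality holds with $I$ in place of $d_\eta$.*

*(c) If $y+\eta<1$, then $d_\eta(y+\eta,y)\ge7\eta^2/8$.*

*Proof.* The objective in (2) is concave in $\lambda$, vanishes at 0, and has slope $x-y$ there. Its unconstrained maximum is $\mathrm{kl}(x,y)$, attained at $\lambda^*=\ln\frac{x(1-y)}{y(1-x)}$. This gives (a).

In a neighbourhood of $(x,y)$, $|\lambda^*|$ is at most some $\bar\lambda$, so the supremum may be restricted to $|\lambda|\le\min\{\eta,\bar\lambda\}$. On this range, the partial derivatives of the objective in $x$ and $y$ are $O(|\lambda|)=O(\min\{\eta,1\})$. Together with the lower bound in (a), this gives (b) for $d_\eta$, and integrating gives it for $I$.

For (c), take $\lambda=\eta$ and apply Hoeffding's lemma. □

**Fact 2.** *(Koufogiannis et al. [2015], Theorem 10.) Let $0<\eta'\le\eta\le\infty$ with $\eta'<\infty$, and let $Z\sim\mathrm{Lap}(1/\eta)$. Independently, let $W$ be $0$ with probability $(\eta'/\eta)^2$ and be drawn from $\mathrm{Lap}(1/\eta')$ otherwise. Then $Z+W\sim\mathrm{Lap}(1/\eta')$.*

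Indeed, the characteristic function of $W$ is $(1+\omega^2/\eta^2)/(1+\omega^2/\eta'^2)$.

**Fact 3.** *Let $S=Y+Z$, where $Y\sim\mathrm{Binomial}(n,\mu)$ and $Z\sim\mathrm{Lap}(1/\eta)$ are independent.*

*(a) If $x<y\le\mu$, then $\mathbb P\{S\le nx\}\le e^{-nd_\eta(x,y)}$. If $\mu\le y<x$, then $\mathbb P\{S\ge nx\}\le e^{-nd_\eta(x,y)}$.*

*(b) If $\eta\ge\delta>0$, then $\mathbb P\{|S/n-\mu|>\delta/2\}\le3e^{-n\delta^2/8}$.*

*Proof.* Part (a) is a version, for one noise variable, of the private Chernoff bound of Azize et al. [2025]. For finite $\lambda\in[0,\eta]$ and every real $z$, we have $\mathbb P\{Z\le z\}\le e^{\lambda z}$. If $\mu\ge y$, it follows that
$$\mathbb P\{S\le nx\}\le\mathbb E\,e^{\lambda(nx-Y)}\le\big(e^{\lambda x}(1-y+ye^{-\lambda})\big)^n.$$
For $x<y$, the supremum in (2) is attained at a non-positive argument, so optimizing over $\lambda$ gives the first bound. The second is symmetric.

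For (b), Hoeffding's inequality gives $\mathbb P\{|Y/n-\mu|>\delta/4\}\le2e^{-n\delta^2/8}$. Also, $\mathbb P\{|Z|>n\delta/4\}\le e^{-n\delta^2/4}$. □

**Fact 4.** *If $e\le t'<t$ and $h(t)-h(t')=\delta\le1$, then $t-t'\ge\delta t/(2\ln^pt)$.*

*Proof.* We have $\delta=\int_{\ln t'}^{\ln t}u^{p-1}du\le\ln(t/t')\ln^pt$. Now use $1-e^{-z}\ge z/2$ for $z\in[0,1]$. □

## B PROOFS FOR THEOREM 1

If arm $j$ has been pulled $m\ge1$ times, then $O_j=2^r$, where $2^{r+1}-1\le m\le2^{r+2}-2$. In particular, $m/4<O_j\le m$. Write $w(m):=2^r+1$ and $G(m):=\sum_{i=1}^{m-1}1/w(i)$. Each $r$ accounts for $2^{r+1}$ values of $m$, so for an absolute constant $C_0$,
$$|G(m)-2\log m|\le C_0,\qquad\sum_{m\ge1}w(m)^{-2}\le4.\tag{3}$$

Let $\mathcal F_{t-1}$ be the history before round $t$, including the noise drawn so far, and abbreviate $w_j:=w(N_j(t-1))$. The draw $\theta_j$ is always stochastically dominated by $\mathrm{Beta}(w_j,1)$, and it has exactly this law when $\overline\mu_j=1$. Therefore
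$$\overline\mu_j=1\quad\Longrightarrow\quad\mathbb P\{J_t=j\mid\mathcal F_{t-1}\}\ge\frac{w_j}{w_1+w_2}.\tag{4}$$

**Every observation is dropped.** Fix any reward sequence. If arm $j$ is pulled only finitely often, its statistics stop changing, and the shift eventually makes $\overline\mu_j=1$. By (4), its conditional probability of being pulled is then at least $1/t$. By the conditional Borel–Cantelli lemma, this scenario has probability zero. So both arms almost surely complete infinitely many batches.

**Creating an imbalance.** Let $n$ be a large perfect square. In the sequence $\boldsymbol Y$, arm 1 always has reward 1, while arm 2 has reward 0 up to round $n$ and reward 1 afterwards.

Let $\sigma$ be the first round $t>\sqrt n$ in which one of the two Laplace variables in use exceeds $3\log(t)/\epsilon$ in absolute value. The event $\{t<\sigma\}$ belongs to $\mathcal F_{t-1}$. The noise of a batch of size $2^r$ is used only after round $2^r$, so
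$$\mathbb P\{\sigma<\infty\}\le2\sum_{r\ge0}\max\{\sqrt n,2^r\}^{-3}=o(1)\quad\text{as }n\to\infty.$$
For $\sqrt n<t<\sigma$, we have $\overline\mu_1=1$. If also $t\le n$ and $N_2(t-1)\ge\sqrt n$, then $\overline\mu_2O_2\le6\log(n)/\epsilon$, and
$$\mathbb P\{J_t=2\mid\mathcal F_{t-1}\}=\mathbb E[\theta_2^{w_1}\mid\mathcal F_{t-1}]\le\frac{\overline\mu_2O_2+1}{O_2+2}\le\frac{4(6\log(n)/\epsilon+1)}{\sqrt n}.$$
Thus $\mathbb E[N_2(n)\mathbf 1\{\sigma=\infty\}]=O(\sqrt n\log n)$. By Markov's inequality, $N_2(n)\le n^{3/4}$ with probability $1-o(1)$.

**The imbalance persists.** Let $M_t:=G(N_2(t))-G(N_1(t))$. In round $t$, it increases by $1/w_2$ if $J_t=2$ and decreases by $1/w_1$ otherwise. By (4), the process
$$\sum_{u=n+1}^t\mathbf 1\{u<\sigma\}(M_u-M_{u-1})$$
is a supermartingale. By (3), its squared increments sum to at most 8, so its martingale part has variance at most 8. By Doob's maximal inequality, the process ever exceeds 10 with probability at most $0.08$.

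Hence, with probability at least $0.92-o(1)$, we have $N_2(n)\le n^{3/4}$ and $M_t\le M_n+10$ for all $t\ge n$. By (3), this implies $\sup_{t\ge n}N_2(t)/N_1(t)=O(n^{-1/4})$. For large $n$, we obtain $\mathbb P\{A\mid\boldsymbol Y\}\ge0.9$.

Let $\boldsymbol Y'$ be $\boldsymbol Y$ with the two arms exchanged. The same argument gives $\mathbb P\{A\mid\boldsymbol Y'\}\le0.1$. The two sequences differ only in the first $n$ rounds. Changing these rounds one at a time, we find neighbouring sequences on which the probabilities of $A$ differ by at least $0.8/n$. □

## C PROOFS FOR THEOREM 2

**Lemma 5.** *Consider an $\epsilon(\cdot,\cdot)$-private algorithm with an arbitrary budget. Let $\mathbb P$ refer to the instance $(\mu_1,\dots,\mu_K)$. Let $\mathbb P'$ refer to the same environment, except that arm $j$ has mean $y_s\in(0,1)$ in round $s$. If $P_t$ and $P'_t$ are the two laws of $J_t$, then*
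$$\mathrm{KL}(P_t,P'_t)\le\sum_{s<t}\mathbb P\{J_s=j\}\;d_{\epsilon(s,t)}(\mu_j,y_s).$$

*Proof.* Let $\mathcal H_s$ consist of the pulled arms and the observed rewards up to round $s$, without the algorithm's internal randomness. The same histories have positive probability under $\mathbb P$ and $\mathbb P'$. Fix a positive function $f$ on the arms, and define
$$V_s:=\mathbb E'[f(J_t)\mid\mathcal H_s],\qquad U_s:=\mathbb E'[f(J_t)\mid\mathcal H_{s-1},J_s].$$
We follow the logarithms of these quantities under $\mathbb P$.

The conditional law of $J_s$ given $\mathcal H_{s-1}$ is the same in both environments. Jensen's inequality therefore gives
$$\mathbb E[\ln U_s\mid\mathcal H_{s-1}]\le\ln V_{s-1}.\tag{5}$$

Now let $s<t$, and fix $(\mathcal H_{s-1},J_s)$, with pulled arms $i_{1:s}$. For $r\in\{0,1\}$, let $v_r$ be the value of $V_s$ when the reward observed in round $s$ is $r$. Let $\boldsymbol X^r$ agree with the fixed observations, have reward $r$ for arm $i_s$ in round $s$, and have zeros in the unobserved entries up to round $s$. Draw the later rounds from $\mathbb P'$, identically for both values of $r$. Since the algorithm reads only the entries that it pulls,
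$$v_r=\frac{\mathbb E'\big[\sum_if(i)\,\mathbb P\{J_{1:s}=i_{1:s},\,J_t=i\mid\boldsymbol X^r\}\big]}{\mathbb P\{J_{1:s}=i_{1:s}\mid\boldsymbol X^r\}}.$$
The denominator depends only on the rewards before round $s$. Applying Definition 1 to the numerator shows that $\lambda:=\ln(v_1/v_0)$ satisfies $|\lambda|\le\epsilon(s,t)$.

If $J_s=j$, then $U_s=(1-y_s)v_0+y_sv_1$, and so
$$\mathbb E[\ln V_s-\ln U_s\mid\mathcal H_{s-1},J_s]=\lambda\mu_j-\ln(1-y_s+y_se^\lambda)\le d_{\epsilon(s,t)}(\mu_j,y_s).\tag{6}$$
If $J_s\ne j$, the left side of (6) is at most 0 by Jensen's inequality. Summing (5) over $s\le t$ and these bounds over $s<t$ gives
$$\mathbb E\ln f(J_t)-\ln\mathbb E'f(J_t)\le\sum_{s<t}\mathbb P\{J_s=j\}\,d_{\epsilon(s,t)}(\mu_j,y_s).$$
To conclude, take $f=P_t/P'_t$ on the common support of the two laws. □

*Proof of Theorem 2.* Fix $y\in(\mu_1,1)$ and $\delta\in(0,1)$, and let $\mathbb P'$ refer to the instance in which arm $j$ has mean $y$. In this proof only, set $t_k:=h^{-1}(k\delta)$ and $L_k:=\ln t_k$ for $k\ge0$. Let $m_k$ be the expected number of pulls of arm $j$ in $(t_{k-1},t_k]$ under $\mathbb P$, and let $M_k:=m_1+\dots+m_k$. Define
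$$D_i:=d_{\psi(\max\{i-1,0\}\delta)}(\mu_j,y),\qquad F:=\sum_{i\ge0}e^{-\kappa i\delta}D_i.$$
The sequence $D_i$ is non-increasing. Comparing the terms $i\ge2$ with an integral gives
$$\delta F\le2\delta D_0+I(\mu_j,y).\tag{7}$$

By Fact 4, the interval $(t_{k-1},t_k]$ contains $t_k^{1-o(1)}$ rounds. By consistency on both instances, one of these rounds $t$ satisfies
$$\mathbb P\{J_t\ne1\}+\mathbb P'\{J_t=1\}\le t_k^{-1+o(1)}.$$
For this round, the data-processing inequality gives
$$\mathrm{KL}(P_t,P'_t)\ge\mathbb P\{J_t=1\}\ln\frac1{\mathbb P'\{J_t=1\}}-\ln2\ge(1-o(1))L_k.$$
A round $s<t$ in $(t_{k-i-1},t_{k-i}]$ has $h(t)-h(s)\ge\max\{i-1,0\}\delta$. Any fixed finite set of rounds contributes $O(1)$ to the sum in Lemma 5, whatever their budgets. This takes care of the rounds up to $t_0$, and also of Remark (c) after the theorem. We obtain
$$\sum_{i=0}^{k-1}D_i\,m_{k-i}\ge(1-o(1))L_k.\tag{8}$$
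We claim that $c:=\liminf_kM_k/\Lambda(t_k)$ is at least $1/(\delta F)$.

*Case $p>0$.* Summing (8) over $k\le n$ gives $FM_n\ge(1-o(1))\sum_{k\le n}L_k$. Since $\delta\sum_{k\le n}L_k\ge\Lambda(t_n)$, the claim follows.

*Case $p=0$.* Here $\Lambda(t_k)=L_k=e^{k\delta}$, and we may assume $c<\infty$. Summation by parts turns (8) into
$$D_0\frac{M_k}{L_k}\ge1-o(1)+\sum_{i=1}^{k-1}(D_{i-1}-D_i)\,e^{-i\delta}\,\frac{M_{k-i}}{L_{k-i}}.$$
All terms of the sum are non-negative, so Fatou's lemma yields
$$D_0c\ge1+c\sum_{i\ge1}(D_{i-1}-D_i)e^{-i\delta}=1+c\big(D_0-(1-e^{-\delta})F\big).$$
Thus $c(1-e^{-\delta})F\ge1$, which implies the claim.

In both cases, $\Lambda(t_{k+1})/\Lambda(t_k)\to e^{\kappa\delta}$. Since $\mathbb E[N_j(T)]$ is non-decreasing in $T$, the claim and (7) give
$$\liminf_{T\to\infty}\frac{\mathbb E[N_j(T)]}{\Lambda(T)}\ge\frac{e^{-\kappa\delta}}{2\delta D_0+I(\mu_j,y)}.$$
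Let $\delta\to0$, and then let $y\downarrow\mu_1$ using Fact 1(b). □

**The weaker definition in Section 4.** Suppose that the algorithm is $\epsilon$-differentially private and that the law of $J_t$ does not depend on the rewards that have expired by round $t$. Apply Lemma 5 with the constant budget $\epsilon$, taking $y_s=\mu_j$ for expired rounds and $y_s=y$ for the others. The law $P'_t$ is the same as if $y_s=y$ in all rounds, and the expired rounds contribute zero to the sum. Hence (8) holds, and the rest of the proof is unchanged.

## D PROOFS FOR THEOREM 4

We return to the notation of Section 3.3, and write $I_j:=I(\mu_j,\mu_1)$. The first lemma describes the live records. The other two bound the two kinds of error of the test.

**Lemma 6.** *(a) For every $b\in B_k$, we have $L_k\le L_{b-1}^2$ and $\delta_k\le\delta_b\le2\delta_k$. Also, $|B_k|\le\delta_k^{-2}$.*

*(b) For large $k$ and every $b\in B_k$, we have $L_{b-1}\ge(1-\delta_k)e^{-\kappa a_{b,k}}L_k$. In particular, $L_{k-1}/L_k\to1$.*

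*(c) For every $j\ne1$,*
$$\sum_{b\in B_k}\delta_b\,e^{-\kappa a_{b,k}}\,d_{\epsilon_{b,k}}(\mu_j,\mu_1)\ge I_j-O(\rho_k^2).$$

**Lemma 7.** *The probability that the test of stage $k$ passes with $i_k\ne1$ is at most $1/t_k$.*

Let $G_k$ be the event that, during stage $k$,
$$|q_{j,b}-\mu_j|\le\delta_k/2\quad\text{and}\quad|S_{j,b}/n_{j,b}-\mu_j|\le\delta_k/2\qquad\text{for all arms }j\text{ and all }b\in B_k.$$

**Lemma 8.** *We have $\mathbb P\{\overline{G_k}\}=o(L_k^{-2})$. For large $k$, on $G_k$, the test passes, $i_k=1$, and $n_{j,k}\le(1+o(1))\delta_kL_k/I_j$ for every $j\neq1$.*

*Proof of Theorem 4.* We bound the expected regret of stage $k$ step by step. Note that $\delta_k\ge1/\ln L_k$.

- Step 2 costs at most $K\lceil\sqrt{L_k}\rceil=o(\delta_kL_k)$.
- By Lemma 8, Step 3 costs at most $(1+o(1))\delta_kL_k\sum_{j\neq1}\Delta_j/I_j+K\lceil L_k^2\rceil\,\mathbb P\{\overline{G_k}\}$, and the last term is $o(1)$.
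- By Lemma 7, committing to a sub-optimal arm in Step 5 costs at most $t_k\cdot t_k^{-1}=1$.
- Given the past, a run of Lazy-DP-TS sees fresh rewards and costs $O(L_k/\delta_k)=O(L_k^2)$. By Lemma 8, it is started with probability $o(L_k^{-2})$, so it contributes $o(1)$.

Since $L_{k-1}/L_k\to1$, stage $k$ costs at most $(1+o(1))\,\delta_kL_{k-1}\sum_{j\ne1}\Delta_j/I_j$. Moreover, $\delta_kL_{k-1}\le\Lambda(t_k)-\Lambda(t_{k-1})$. For $T$ in stage $n$, summing over $k\le n$ gives
$$\mathcal R(T)\le t_0+(1+o(1))\,\Lambda(t_n)\sum_{j\ne1}\frac{\Delta_j}{I_j}.$$
Finally, $\Lambda(t_n)/\Lambda(T)\le(L_n/L_{n-1})^{1+p}\to1$. This proves the upper bound. In particular, the algorithm is consistent, so Theorems 2 and 3 give the matching lower bound. □

*Proof of Lemma 6.* (a) A live record has $a_{b,k}\le1/\delta_b=\ln L_{b-1}$. If $p=0$, then $L_k=e^{a_{b,k}}L_{b-1}\le L_{b-1}^2$. If $p>0$, put $z:=L_{b-1}^p\ge1$. Then
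$$L_k^p=z+p\,a_{b,k}\le z+\ln z\le z^2,$$
which again gives $L_k\le L_{b-1}^2$. It follows that $\delta_k\le\delta_b\le2/\ln L_k\le2\delta_k$. Also, $(k-b+1)\delta_k\le a_{b,k}\le1/\delta_k$, which bounds $|B_k|$.

(b) For $p=0$, this follows from $L_{b-1}=e^{-a_{b,k}}L_k$. For $p>0$, part (a) gives
$$\ln\frac{L_k}{L_{b-1}}\le\frac{a_{b,k}}{L_{b-1}^p}\le\frac1{\delta_kL_k^{p/2}},$$
which is at most $\delta_k$ for large $k$. The last statement is the case $b=k$.

(c) Let $g(a):=e^{-\kappa a}d_{\psi(a)}(\mu_j,\mu_1)$. This function is non-increasing and has integral $I_j$. By Fact 1(a), $g(a)\le Ce^{-\kappa a}\min\{\psi(a),1\}$ with $C:=\max\{1,\mathrm{kl}(\mu_j,\mu_1)\}$.

For large $k$, record 1 is not live. Let $b<k$ be the largest index that is not live. Part (a), applied to $b\in B_b$ and to $b+1\in B_k$, gives $\delta_b\le2\delta_{b+1}\le4\delta_k$. We split the integral of $g$ into three pieces.

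- On $[0,a_{b+1,k}]$, the sum $\sum_{l=b+1}^k\delta_l\,g(a_{l,k})$ is a right-endpoint Riemann sum with mesh at most $2\delta_k$. Since $g$ is monotone, it falls short of the integral by at most $2C\delta_k$.
- On $[a_{b+1,k},a_{b,k}]$, the integral is at most $C\delta_b\le4C\delta_k$.
- Since $b\notin B_k$, either $a_{b,k}>1/(4\delta_k)$ or $\psi(a_{b,k})<4\delta_k$. The integral over $[a_{b,k},\infty)$ is therefore at most $C\zeta(4\delta_k)$.

The indices $b+1,\dots,k$ are all live, so the sum in (c) is at least $I_j-6C\rho_k^2$. □

*Proof of Lemma 7.* Condition on the rewards and the noise of all pilots. This fixes $i_k$, $y$, the numbers $x_j$, all batch sizes and batch rounds, and whether (T1) and (T3) hold. Assume that both hold and that $i_k\ne1$.

Pilot rounds are deterministic and disjoint from batch rounds. By Fact 2, the live sums $S_{j,b}$ are therefore conditionally independent, each distributed as $\mathrm{Binomial}(n_{j,b},\mu_j)+\mathrm{Lap}(1/\epsilon_{b,k})$.

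If $\mu_1\ge y$, take $j=1$. Then $x_j<y\le\mu_j$ by (T1). If $\mu_1<y$, take $j=i_k$. Then $\mu_j<y<x_j$. In either case, Fact 3(a) and (T3) show that arm $j$ satisfies (T2) with probability at most
$$\prod_{b\in B_k}\exp\big(-n_{j,b}\,d_{\epsilon_{b,k}}(x_j,y)\big)\le e^{-L_k}=1/t_k.\qquad\square$$

*Proof of Lemma 8.* Take $k$ large. By Lemma 6(a), every live stage $b$ has a pilot of at least $L_k^{1/4}$ pulls per arm, with privacy parameter $\delta_b\ge\delta_k$. Every $\mu_j$ lies in $[3\delta_b,1-3\delta_b]$, so clipping cannot increase the error. By Fact 3(b), each condition on $q_{j,b}$ in $G_k$ fails with probability at most
$$\xi_k:=3\exp\big(-L_k^{1/4}\delta_k^2/8\big).$$

Suppose that all these conditions hold. Then $i_b=1$ and $n_{1,b}=\lceil L_b^2\rceil$ for every $b\in B_k$. For $j\neq1$, Fact 1(b) gives $I(q_{j,b},q_{1,b})=(1+O(\delta_k))I_j$. The cap in Step 3 is thus inactive. Since $\delta_bL_b\ge\delta_k\sqrt{L_k}$, rounding is negligible, and
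$$n_{j,b}=(1+O(\delta_k))\,\frac{(1+\rho_b)\,\delta_bL_b}{I_j}\qquad\text{uniformly in }b\in B_k.\tag{9}$$
In particular, every live batch has size at least $L_k^{1/4}$. Its budget satisfies $\epsilon_{b,k}\ge\delta_k$, so given the pilots, each condition on $S_{j,b}$ also fails with probability at most $\xi_k$. A union bound gives
$$\mathbb P\{\overline{G_k}\}\le2K\delta_k^{-2}\xi_k=o(L_k^{-2}).$$
The bound on $n_{j,k}$ is the case $b=k$ of (9).

It remains to check the test on $G_k$. Condition (T1) holds once $4\delta_k<\min_{j\ne1}\Delta_j$. Condition (T2) holds because $|S_{j,b}/n_{j,b}-q_{j,k}|\le\delta_k$. For arm 1, (T3) follows from the term $b=k$ alone, since Fact 1 gives
$$n_{1,k}\,d_{\epsilon_{k,k}}(y+\delta_k,y)\ge\tfrac78L_k^2\delta_k^2\ge L_k.$$

For $j\ne1$, both $|x_j-\mu_j|$ and $|y-\mu_1|$ are at most $3\delta_k$. Combining Fact 1(b), equation (9), the inequality $\rho_b\ge\rho_k$, and Lemma 6(b), and then applying Lemma 6(c) and $\delta_k\le\rho_k^2$, we get
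$$\begin{aligned}
\sum_{b\in B_k}n_{j,b}\,d_{\epsilon_{b,k}}(x_j,y)
&\ge(1+\rho_k)(1-O(\delta_k))\,\frac{L_k}{I_j}\sum_{b\in B_k}\delta_b\,e^{-\kappa a_{b,k}}\,d_{\epsilon_{b,k}}(\mu_j,\mu_1)\\
&\ge(1+\rho_k)\big(1-O(\rho_k^2)\big)L_k.
\end{aligned}$$
Since $\rho_k\to0$, the right side is at least $L_k$ for large $k$. Hence (T3) holds. □
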